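# Minimax Estimation of Spillover Effects with Endogenous Networks When Only Treated Friends Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks which spillover effects can be learned from an experiment on an endogenous network when the researcher sees each unit's treated friends but not the untreated ones. Such data suffice for the potential-peer instrument of Hoshino (2023). We consider $n$ IID units with bounded outcomes. Each has its own $m$ potential peers, who are treated independently with a fixed probability $p$. For a fixed degree distribution with support $\{0,\dots,k\}$, we find, up to constants, the minimax risk of every weighted average of spillover effects whose weights depend on degree and exposure. For fixed weights, the required sample size is of order $m^d$ for an explicit integer $d\le k$. We have $d=1$ exactly when the target is a linear combination of Hoshino's complier effects. When degrees are positive but otherwise unrestricted, $n=m^\alpha$ for a fixed $\alpha\ge1$, and $m$ is large, the effect of treating one's best friend has minimax root mean squared error of order $(1-p)^\alpha/\sqrt\alpha$. This effect is identified, but no sample size polynomial in $m$ allows uniformly consistent estimation.

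## 1 Introduction

Experiments on spillovers usually randomize the treatments and take the network as they find it. The number of treated friends is then endogenous, because people with many friends tend to have many treated friends. Hoshino (2023) solves this problem with an instrumental variable (IV) that the experiment itself supplies: the treatment of one potential peer. His two-stage least squares (2SLS) and weighted least squares (WLS) estimands are positively weighted sums of local average treatment effects (LATEs) for compliers. The method needs very little network information. 2SLS uses only the number of treated friends, and WLS adds the status of one link.

For example, suppose that a survey shows each student the list of program participants in her school and asks which of them are her friends. Tseng (2026) proposes a related question as an addition to aggregated relational data. The researcher can now run 2SLS, although he does not know how many friends any student has. Two questions follow. First, the IV is weak in a large school, a concern that Hoshino raises in a footnote. How much more precise can another estimator be? Second, the LATE weights each student by her number of friends. Can the same data deliver other effects, such as the total spillover of the program or the average effect of treating a student's best friend?

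One way to avoid these questions is to measure the degree. One can then condition on it (Leung, 2020) or recenter the exposure (Borusyak and Hull, 2023), and the potential peers are not needed. The recent minimax analyses of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) likewise take the network as given, while Zhang (2020) studies identification with missing links. Another way is to regard all potential peers as neighbors. This leads to the unbiased estimators of Hu, Li and Wager (2022) and Cortez-Rodriguez, Eichhorn and Yu (2023), which are the closest precedents for ours. However, these estimators do not use the reported exposure, and the lower bound in the latter paper does not grow with the size of the neighborhood. To our knowledge, the attainable precision when the treated friends are observed has not been determined. We determine it here for Bernoulli assignment, disjoint peer groups of a common size $m$, and $n$ IID units with bounded outcomes.

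In Section 2, we describe the setting and study a toy model in which nobody has more than two friends. We construct two populations whose complier effects all vanish and whose best-friend effects are $1/4$ and $-1/4$. At least of order $m^2$ units are needed to tell them apart.

Section 3 considers a fixed degree distribution with support $\{0,\dots,k\}$. Every average spillover effect with weights depending on degree and exposure is a combination of the effects of removing $j=1,\dots,k$ treated friends. We prove that the $j$-th component requires of order $m^j$ units, and we find the exact asymptotic constant. The component $j=1$ consists precisely of Hoshino's complier effects. This is a converse to his theorem: within this class, only linear combinations of LATEs can be estimated consistently when $m\ll n\lesssim m^2$. For the LATE itself, the variance of 2SLS with an arbitrary peer can be improved by a factor of order $m$, and no further.

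In Section 4, we drop the bound on the degrees and assume that everyone has a friend. We find the minimax risk of the best-friend effect up to a constant factor for large $m$ and $\log n\le m^{1/3}$, and we give slightly weaker bounds for larger $n$. As $m\to\infty$, uniformly consistent estimation is possible if and only if $\log n/\log m\to\infty$. The proofs are in the appendix.

Our arguments borrow from several sources. The pairing of polynomial approximation with moment matching follows Cai and Low (2011). That each further moment of a latent variable costs one more power of the noise variance is familiar from Gaussian mixtures (Bandeira, Niles-Weed and Rigollet, 2020). Polyanskiy, Suresh and Wu (2017) use bounded analytic functions for related binomial inverse problems. In Section 4, we adapt a device that Szehr and Zarouf (2017) introduced for Schäffer's conjecture on matrix inverses.

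## 2 A two-friend model

We use the model in Section 3 of Hoshino (2023), with peer groups of equal size. Each focal unit $i=1,\dots,n$ has potential peers $1(i),\dots,m(i)$. These groups are disjoint and contain no focal units. Let $A_{l(i)}\in\{0,1\}$ indicate that $l(i)$ is a friend of $i$, and let $D_{l(i)}\in\{0,1\}$ be this peer's treatment. Define

$$
S_{l(i)}:=A_{l(i)}D_{l(i)},\qquad K_i:=\sum_{l=1}^m A_{l(i)},\qquad R_i:=\sum_{l=1}^m S_{l(i)},\qquad T_i:=\sum_{l=1}^m D_{l(i)}.
$$

Thus, $K_i$ is the degree and $R_i$ is the exposure. The potential outcomes at exposure $r$ are $Y_i(0,r)$ and $Y_i(1,r)$, according to the unit's own treatment $D_i$. Since our interest is in spillovers, we write $Y_i(r):=Y_i(D_i,r)$ and $\tau_i(r):=Y_i(r)-Y_i(r-1)$. The observed outcome is $Y_i=Y_i(R_i)$.

**Assumption 2.1.** All treatments are independent of each other and of the links and potential outcomes. Each peer is treated with a known probability $p\in(0,1)$, and the focal units share a known treatment probability.

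**Assumption 2.2.** The links and potential outcomes are IID across $i$, and all potential outcomes lie in $[-1,1]$.

**Assumption 2.3.** For each $i$, the researcher observes $Y_i$, $D_i$, and $(D_{l(i)},S_{l(i)})_{l\le m}$.

Links may depend on potential outcomes in any way. We call their joint distribution a *population*. Throughout, $q:=1-p$ and $b_a(r):=\binom ar p^rq^{a-r}$, with $b_a(r)=0$ unless $0\le r\le a$. We omit the index $i$ when it is not needed.

### 2.1 Two estimands of the peer instrument

Let $R(1)$ and $R(0)$ be the exposures when the first peer is treated and untreated. Hoshino's Theorem 3.2 expresses the 2SLS coefficient on $R$ as a weighted average of the complier effects

$$
\mathbb E[\tau(r)\mid R(1)\ge r>R(0)],
$$

with weights proportional to the probabilities of the conditioning events. The meaning of this coefficient depends on how the first peer is chosen. Define the effect of treating one given friend as

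$$
\Delta:=\sum_{r=1}^K b_{K-1}(r-1)\tau(r).
$$

Suppose that the first peer is drawn at random from the group. Given the links and potential outcomes, the event $\{R(1)\ge r>R(0)\}$ has probability $(K/m)b_{K-1}(r-1)=rb_K(r)/(mp)$. Hence, the complier effects and the estimand are

$$
\lambda(r):=\mathbb E[\tau(r)\mid R=r],\qquad \beta^{late}:=\frac{\mathbb E[K\Delta]}{\mathbb E[K]}=\frac{\mathbb E[R\,\tau(R)]}{\mathbb E[R]}.
$$

From now on, "complier effects" refers to the $\lambda(r)$. If the first peer is instead the unit's best friend, the estimand is

$$
\beta^{bf}:=\mathbb E[\Delta\mid K\ge1],
$$

which gives equal weight to everyone who has a friend. Hoshino's empirical application uses a choice of this kind. Under Assumption 2.3, it is not available, since the best friend is unknown.

### 2.2 A lower bound for the best-friend effect

Conditioning on all treatments but one and summing over the peers gives

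$$
\mathbb E[(T-mp)Y]=pq\,\mathbb E[K\Delta], \tag{2.1}
$$

an identity that underlies the estimator of Hu, Li and Wager (2022). Thus, $\mathbb E[K\Delta]$ has an unbiased estimator with variance at most $m/(npq)$. One might expect $\beta^{bf}$ to be about as easy, since many of the links are observed. This is false even with two friends.

**Proposition 2.1.** Let $p=1/2$ and $m\ge2$. Under Assumptions 2.1–2.3, there are two populations with $K\le2$ and the same network distribution such that

(i) $\lambda(1)=\lambda(2)=0$ in both, while $\beta^{bf}=1/4$ in one and $\beta^{bf}=-1/4$ in the other;

(ii) every test between them errs, in at least one of them, with probability at least

$$
\frac12-\frac13\sqrt{\frac{n}{m(m-1)}}.
$$

In both populations, $K$ equals $0,1,2$ with probabilities $1/9,4/9,4/9$, and the friends form a uniformly random set of size $K$. The outcomes are $Y(0)=t(-1)^K$ and $Y(1)=Y(2)=0$, where $t=1$ or $t=-1$.

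**Numerical example.** Let $m=300$ and $n=1000$. Then, no procedure can determine the sign of $\beta^{bf}$ with error probability below $0.46$ in both populations. If the best friend $1(i)$ were known, the estimator $\frac{9}{2n}\sum_{i:K_i\ge1}Y_i(D_{1(i)}-1/2)$ would be unbiased, with standard deviation below $0.05$.

## 3 Spillover effects in a general network with bounded degrees

In this section, we allow up to $k$ friends, where $1\le k\le m$. We consider all targets of the form

$$
\theta_w:=\mathbb E\left[\sum_{r=1}^K w(K,r)\tau(r)\right].
$$

The weights $w(a,r)$, $1\le r\le a\le k$, are given real numbers. They may depend on $m$, $p$, and the degree distribution.

### 3.1 Identification

We first rewrite $\theta_w$ in terms of the exposure. For $1\le r\le s\le k$ and $1\le j\le s$, define

$$
\tilde w(s,r):=p^{-s}\sum_{a=r}^s\binom sa(-q)^{s-a}w(a,r),\qquad c_j(s):=\tilde w(s,s-j+1)-\tilde w(s,s-j),
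$$

where $\tilde w(s,0):=0$. Set $c_j(s):=0$ unless $j\le s\le k$, and let $\|c_j\|^2:=\sum_s c_j(s)^2$. For $w\ne0$, the *order* of $\theta_w$ is

$$
d:=\max\{j:c_j\ne0\}=\max\{s-r+1:\tilde w(s,r)\ne0\}.
$$

Next, define the observable variables $Z_j$ and $H_j$ by

$$
\sum_{j\ge0}Z_jx^j:=(1+px/q)^{m-T}(1-x)^{T-R},\qquad H_j:=Z_j\Big/\binom{R+j}{j}.
$$

The $Z_j$ are Krawtchouk polynomials in the number of treated non-friends.

**Proposition 3.1.** Suppose that Assumptions 2.1 and 2.2 hold and $K\le k$, where $k=m$ is allowed. Then,

$$
\begin{aligned}
\text{(i)}\quad&\theta_w=\sum_{j=1}^k\mathbb E\big[c_j(R)\{Y(R)-Y(R-j)\}\big],\\
\text{(ii)}\quad&\mathbb E[\mathbf 1\{R=r\}YH_j]=\mathbb E[\mathbf 1\{R=r+j\}Y(r)]\quad\text{for all } 0\le r\le m,\ j\ge0.
\end{aligned}
$$

In particular, $\theta_w$ is identified from the distribution of $(Y,R,T)$.

The $j$-th term in (i) is an effect of removing $j$ treated friends. For $m=j=1$, result (ii) reduces to the complier weighting of Abadie (2003). The proposition suggests the estimator

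$$
\hat\theta_w:=\frac1n\sum_{i=1}^n\ \sum_{1\le j\le k:\ m^j\le n}Y_i\{c_j(R_i)-c_j(R_i+j)H_{j,i}\}. \tag{3.1}
$$

### 3.2 Minimax risk

**Assumption 3.1.** The degree has a known distribution $\nu$ on $\{0,\dots,k\}$, with $\nu_a>0$ for all $a$.

Let $\mathcal M(\nu)$ be the set of populations satisfying Assumptions 2.2 and 3.1, and define

$$
\mathcal R_{n,m}(w):=\inf_{\hat\theta}\sup_{\mathcal M(\nu)}\mathbb E[(\hat\theta-\theta_w)^2].
$$

Knowledge of $\nu$ only strengthens the lower bounds below. The estimator (3.1) uses $\nu$ only if the weights do.

**Theorem 3.1.** Under Assumptions 2.1–2.3 and 3.1, there is a constant $C$, depending only on $p$ and $\nu$, such that the following hold for all $w$, $m\ge k$, and $n\ge1$.

(i) We have

$$
\frac1C\sum_{j=1}^k\|c_j\|^2\min\left\{1,\frac{m^j}{n}\right\}\le\mathcal R_{n,m}(w)\le C\sum_{j=1}^k\|c_j\|^2\min\left\{1,\frac{m^j}{n}\right\},
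$$

and $\hat\theta_w$ attains the upper bound.

(ii) The same bounds hold if the researcher also observes $A_{1(i)}$, where the peer $1(i)$ is chosen independently of the links, potential outcomes, and treatments.

Result (ii) covers the data used by the WLS estimator. Since (3.1) uses only $(Y,R,T)$, knowing which peers are the treated friends, rather than how many there are, does not improve the rate.

**Corollary 3.1.** Under the assumptions of Theorem 3.1, fix $w$. If $\theta_w$ is a linear combination of $\lambda(1),\dots,\lambda(k)$ on $\mathcal M(\nu)$, then $\mathcal R_{n,m}(w)=O(m/n)$. Otherwise, $\mathcal R_{n,m}(w)$ is at least a positive constant times $\min\{1,m^2/n\}$.

For fixed $w\ne0$, the risk is of order $\min\{1,m^d/n\}$. Table 3.1 lists some familiar targets.

**Table 3.1: Required sample sizes**

| Target | Order of the required $n$ |
|---|---|
| Complier effects $\lambda(r)$ and $\beta^{late}$ | $m$ |
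| $\mathbb E[Y(s)-Y(s-j)\mid R=s]$, $1\le j\le s\le k$ | $m^j$ |
| $\mathbb E[\tau(r)\mid K=a]$, $1\le r\le a\le k$ | $m^{k-r+1}$ |
| Total spillover $\mathbb E[Y(R)-Y(0)]$ | $m^k$ |
| Best-friend effect $\beta^{bf}$ | $m^k$ |

**Remark 3.1 (Why the LATE is special).** Given $R$, the data speak about the degree through the number of treated non-friends, which is $\mathrm{Binomial}(m-K,p)$. This measures $K$ with a noise variance of order $m$, so a $j$-th moment of $K$ costs $m^j$ observations. The complier effects are the spillover effects that need only the first moment.

### 3.3 Comparison of the asymptotic variances

When the sample is large enough, the constant in the minimax risk can be found exactly.

**Theorem 3.2.** Suppose that Assumptions 2.1–2.3 and 3.1 hold. Fix $p$, $\nu$, and a target $\theta_w$ of order $d$. If $m\to\infty$ and $n/m^d\to\infty$, then

$$
\mathcal R_{n,m}(w)=\frac{1+o(1)}{n}\binom md\left(\frac pq\right)^d v,\qquad v:=\mathbb E\left[c_d(R+d)^2\binom{R+d}{d}^{-2}\right],
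$$

and $\hat\theta_w$ is asymptotically minimax.

For $\beta^{late}$, we have $c_1(s)=s/(p\bar K)$ for $s\le k$, where $\bar K:=\mathbb E[K]$. The lower bound is constructed around the population in which the outcome is a fair random sign independent of everything else. At that population, with a randomly chosen first peer, equations (3.4) and (3.5) of Hoshino (2023) give the first two asymptotic variances below. The third entry is the leading term of $n\mathcal R_{n,m}(w)$.

$$
\text{2SLS: }\ \frac{m^2}{pq\bar K^2},\qquad\text{WLS: }\ \frac{m}{pq\bar K},\qquad\text{minimax: }\ \frac{m\Pr(R<k)}{pq\bar K^2}.
$$

Thus, 2SLS loses a factor of order $m$, while WLS has the best possible order by Theorem 3.1(ii). The estimator based on (2.1) uses the sum of the peers' treatments as the IV. It is asymptotically minimax up to the factor $1/\Pr(R<k)\le1/(1-p^k)$.

## 4 The best-friend effect with unrestricted degrees

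The constants in Theorem 3.1 depend on $\nu$. That theorem therefore leaves open how well an effect of high order can be approximated by effects of low order when the degrees are large. We settle this question for $\beta^{bf}$, replacing Assumption 3.1 with the following.

**Assumption 4.1.** $K\ge1$ with probability one. The degree distribution is otherwise unknown and unrestricted.

Let $\mathcal R^{bf}_{n,m}$ be the minimax mean squared error for $\beta^{bf}$ over all populations satisfying Assumptions 2.2 and 4.1.

### 4.1 The estimator

For an integer $N\ge1$, define the polynomials

$$
\Psi(x):=q^2(x-1)\left(1+\frac{(1+q)x}{p}\right),\qquad\Phi(x):=\Psi(x)^4\{q^2-q(1+q)x\}^N.
$$

Since $\Phi(-p/q)=1$, there are coefficients $\gamma_j$ such that

$$
\frac{1-\Phi(x)}{p+qx}=\sum_{j=0}^{N+7}\gamma_jx^j.
$$

Our estimator is

$$
\hat\beta_N:=\frac1{qn}\sum_{i=1}^nY_i\left(\mathbf 1\{R_i\ge1\}\sum_{j=0}^{N+7}\gamma_jH_{j,i}-1\right). \tag{4.1}
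$$

We show in the appendix that its bias is $O(q^N/\sqrt N)$, uniformly in $m$ and in the population.

### 4.2 Minimax risk

Define

$$
\kappa:=\frac{p(1+q)^2}{q},\qquad n_j:=\binom mj\kappa^j,\qquad d:=\min\{j\ge1:n_j\ge n\},\qquad\delta:=\sqrt{d^3/m}.
$$

In this section, $d$ is roughly the highest order that the sample size can support.

**Theorem 4.1.** Under Assumptions 2.1–2.3 and 4.1, there is a constant $C$, depending only on $p$, such that the following holds. If $m\ge C$ and $1\le n\le e^{m/C}$, then $d\le1+\log n$ and

$$
e^{-C(1+\delta)}\,\frac{q^{2d}}{d}\le\mathcal R^{bf}_{n,m}\le e^{C(1+\delta)}\,\frac{q^{2d}}{d}.
$$

In particular, if also $\log n\le m^{1/3}$, then $\mathcal R^{bf}_{n,m}$ equals $q^{2d}/d$ up to a factor depending only on $p$. The lower bound already holds over a family of populations that share one network distribution, have degrees at most $Cd$, and have all complier effects equal to zero.

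The upper bound is attained by (4.1) with a suitable $N$, or by the zero estimator when $d$ is below a constant.

**Remark 4.1 (No polynomial sample size suffices).** Fix $\alpha\ge1$ and let $n=\lceil m^\alpha\rceil$. For large $m$, we have $|d-\alpha|\le1$. Hence, the minimax root mean squared error is of order

$$
\frac{(1-p)^\alpha}{\sqrt\alpha},
$$

with constants that do not depend on $\alpha$. For $p=1/2$, each further binary digit of accuracy costs, asymptotically, one more factor of $m$ in the sample size. Since the risk is non-increasing in $n$, it tends to zero as $m\to\infty$ if and only if $\log n/\log m\to\infty$.

**Remark 4.2 (The value of one survey question).** Suppose that each unit also reports whether its best friend was treated. Then, $(npq)^{-1}\sum_iY_i(D_{1(i)}-p)$ is unbiased for $\beta^{bf}$, with variance at most $1/(npq)$ for every $m$. Thus, one additional bit per unit removes a superpolynomial cost. This supports Hoshino's advice to take an actual friend as the first peer, and shows that a list of all treated friends is no substitute.

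**Remark 4.3 (Scope).** We have not studied other assignment designs, overlapping peer groups, or the range $n>e^{m/C}$ in Theorem 4.1. For $m^{1/3}<\log n=o(m)$, that theorem determines the leading term $2d\log q$ of $\log\mathcal R^{bf}_{n,m}$, but in general not the risk up to a constant factor.

# Appendix

## A Proofs

Let $\zeta_l:=(p-D_l)/q$. Under Bernoulli assignment, the $\zeta_l$ are independent with mean zero and variance $p/q$. Hence, the elementary symmetric polynomials in any $M$ of them are orthogonal, and the one of degree $j$ has second moment $\binom Mj(p/q)^j$. By definition, $Z_j$ is the elementary symmetric polynomial of degree $j$ in $\{\zeta_l:S_l=0\}$. We repeatedly use the identity

$$
b_a(r)\binom{a-r}{j}\left(\frac pq\right)^j=\binom{r+j}{j}b_a(r+j),\qquad 0\le r\le a. \tag{A.1}
$$

The constant $C$ may change from line to line.

### A.1 Preliminary lemmas

**Lemma A.1.** Let $L:=K-R$. Let $\mathcal F$ be generated by the links, the potential outcomes, the own treatment, and the friends' treatments. Under Assumptions 2.1 and 2.2, for any degree distribution,

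$$
\begin{aligned}
\text{(i)}\quad&\mathbb E[Z_j\mid\mathcal F]=\binom Lj(p/q)^j,\\
\text{(ii)}\quad&\mathbb E[Z_j^2\mid\mathcal F]=\sum_{l=0}^j\binom Ll^2(p/q)^{2l}\binom{m-K}{j-l}(p/q)^{j-l},\\
\text{(iii)}\quad&\mathbb E[H_j^2]\le2\binom mj(p/q)^j\quad\text{if } j\le pm/16.
\end{aligned}
$$

**Proof.** Each of the $L$ untreated friends has $\zeta_l=p/q$. Thus,

$$
Z_j=\sum_{l=0}^j\binom Ll(p/q)^le_{j-l},
$$

where $e_h$ is the elementary symmetric polynomial of degree $h$ in the $\zeta$'s of the $m-K$ non-friends. Given $\mathcal F$, the treatments of the non-friends are still IID Bernoulli. This gives (i) and (ii).

For (iii), counting pairs of $l$-element sets by the size of their union gives

$$
\binom Ll^2=\sum_{h=0}^l\binom{l+h}{l}\binom lh\binom L{l+h}\le4^l\sum_{h=0}^l\binom lh\binom L{l+h}.
$$

Since $\binom{R+j}{j}=\prod_{s=1}^j(1+R/s)$, we have $\binom{R+j}{j}^2\ge\binom{R+l+h}{l+h}$ for $h\le l\le j$. Moreover, (A.1) implies that, for every $s$,

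$$
\mathbb E\left[\binom Ls(p/q)^s\binom{R+s}{s}^{-1}\,\middle|\,K\right]=\sum_{r\ge0}b_K(r+s)\le1.
$$

Combining these yields

$$
\mathbb E\left[\binom Ll^2(p/q)^{2l}\binom{R+j}{j}^{-2}\right]\le4^l\sum_{h=0}^l\binom lh(p/q)^{l-h}=(4/q)^l.
$$

Finally, $\binom{m-K}{j-l}\le\binom mj\{j/(m-j)\}^l$. Therefore, by (ii),

$$
\mathbb E[H_j^2]\le\binom mj(p/q)^j\sum_{l\ge0}\left(\frac{4j}{p(m-j)}\right)^l.
$$

The ratio in this series is at most $1/2$ when $j\le pm/16$. ∎

Our lower bounds use the following family of populations. Let $\nu$ be any distribution on $\{0,\dots,m\}$, and let $u(a,r)$, $0\le r\le a$, satisfy $|u(a,r)|\le\nu_a$. For $|t|\le1$, define $P_t$ as follows. Draw $K\sim\nu$. Given $K=a$, draw the friends as a uniformly random set of size $a$. Independently of this set, let $Y(0,r)=Y(1,r)$ be a random sign with mean $tu(a,r)/\nu_a$ for each $r\le a$, and set the remaining potential outcomes to zero. Then, for $r\le s$,

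$$
\mathbb E_t[\mathbf 1\{R=s\}Y(r)]=t\psi(r,s),\qquad\psi(r,s):=\sum_{a\ge s}u(a,r)b_a(s). \tag{A.2}
$$

For a given $r$, put $M:=m-r$. Let $\mathbb E^*$ denote the expectation when the treatments of the $M$ peers with $S_l=0$ are drawn IID Bernoulli$(p)$. Define

$$
\ell_L:=\binom ML^{-1}\sum_{|\mathcal L|=L}\ \prod_{l\in\mathcal L}(1+\zeta_l)=\sum_{j=0}^L\binom Lj\binom Mj^{-1}Z_j, \tag{A.3}
$$

where $\mathcal L$ runs over subsets of these $M$ peers. Further, with $0/0:=0$, define

$$
W_r:=\sum_{a\ge r}\nu_ab_a(r)\ell_{a-r},\qquad X_r:=\sum_{a\ge r}u(a,r)b_a(r)\ell_{a-r},\qquad I:=\sum_r\mathbb E^*[X_r^2/W_r].
$$

**Lemma A.2.** (i) We have $W_r\ge\max\{|X_r|,\nu_rp^r\}$ and

$$
X_r=\sum_{j=0}^{M}\frac{\binom{r+j}{j}(q/p)^j\psi(r,r+j)}{\binom Mj}Z_j,\qquad\mathbb E^*[X_r^2]=\sum_{j=0}^M\frac{\binom{r+j}{j}^2(q/p)^j\psi(r,r+j)^2}{\binom Mj}.
$$

The same expansion holds for $W_r$, with $\Pr(R=r+j)$ in place of $\psi(r,r+j)$.

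(ii) Suppose that a parameter equals $t\dot\theta$ under $P_t$. Then, for every estimator $\hat\theta$ and every $\eta\in(0,1)$,

$$
\sup_{|t|\le\eta}\mathbb E_t[(\hat\theta-t\dot\theta)^2]\ge\frac{\dot\theta^2}{nI/(1-\eta^2)+\pi^2/\eta^2}.
$$

**Proof.** Since $1+\zeta_l=(1-D_l)/q$, we have $\ell_L\ge0$, and $\ell_0=1$. This gives the bound on $W_r$. The rest of (i) follows from (A.1), (A.3), and orthogonality.

For (ii), condition on $K=a$ and $R=r$. The treated friends form a uniformly random set of size $r$. The untreated friends form a uniformly random subset $\mathcal L$ of size $a-r$ among the other $M$ peers. Given $\mathcal L$, the treatments of these $M$ peers have density $\prod_{l\in\mathcal L}(1+\zeta_l)$ with respect to the Bernoulli distribution. Averaging over $\mathcal L$ gives $\ell_{a-r}$.

Hence, on $\{R=r,Y=y\}$, one observation has density $W_r+tyX_r$. The reference measure is uniform in $y\in\{-1,1\}$ and in the set of $r$ treated friends, and Bernoulli in the other treatments. The Fisher information at $t$ is therefore

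$$
\sum_r\mathbb E^*\left[\frac{X_r^2W_r}{W_r^2-t^2X_r^2}\right]\le\frac{I}{1-t^2}.
$$

The van Trees inequality (Gill and Levit, 1995) applies to any smooth prior density $\varpi$ that vanishes at the endpoints of its interval. It bounds the Bayes mean squared error for $t$ below by the reciprocal of the sum of $\int\varpi'^2/\varpi$ and the prior mean of the sample's Fisher information. For $\varpi(t)=\eta^{-1}\cos^2(\pi t/(2\eta))$ on $[-\eta,\eta]$, the integral is $\pi^2/\eta^2$. ∎

### A.2 Proof of the result in Section 2

**Proof of Proposition 2.1**

(i) We have $\tau(2)=0$, while $\tau(1)=t$ if $K=1$ and $\tau(1)=-t$ if $K=2$. Since $\Pr(K=1,R=1)=\Pr(K=2,R=1)=2/9$, both complier effects vanish. Also, $\Delta=t$ if $K=1$ and $\Delta=-t/2$ if $K=2$. Thus, $\beta^{bf}=t/4$.

(ii) The two distributions of the data agree on $\{R\ge1\}$. The probabilities $\Pr(K=a,R=0)$ are $1/9,2/9,1/9$ for $a=0,1,2$. As in the proof of Lemma A.2, the density on $\{R=0,Y=y\}$ is $W+tyX$, where, by (A.3),

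$$
W=\frac{\ell_0+2\ell_1+\ell_2}{9}\ge\frac19,\qquad X=\frac{\ell_0-2\ell_1+\ell_2}{9}=\frac{Z_2}{9\binom m2}.
$$

Since $\sqrt{W^2-X^2}\ge W-X^2/W$, the Hellinger affinity $\rho$ of the two distributions satisfies

$$
1-\rho\le\mathbb E^*[X^2/W]\le\frac{2}{9m(m-1)}.
$$

The total variation distance between the two distributions of the whole sample is at most

$$
\sqrt{1-\rho^{2n}}\le\sqrt{2n(1-\rho)}\le\frac23\sqrt{\frac n{m(m-1)}}.
$$

The two error probabilities of any test sum to at least one minus this distance. ∎

### A.3 Proofs of the results in Section 3

In this subsection, constants depend only on $p$ and $\nu$, and also on $w$ in the proof of Theorem 3.2.

**Proof of Proposition 3.1**

(i) Extend $w(a,r)$ and $\tilde w(s,r)$ by zero to $a<r$ and $s<r$. The binomial theorem gives

$$
\sum_sb_a(s)\,p^{-s}\binom s{a'}(-q)^{s-a'}=\mathbf 1\{a=a'\},
$$

so that $w(a,r)=\sum_sb_a(s)\tilde w(s,r)$. Given the links, the potential outcomes, and the own treatment, $R$ has distribution $b_K$. Thus, $\theta_w=\mathbb E[\sum_{r=1}^R\tilde w(R,r)\tau(r)]$. The result follows from the telescoping sum $\tilde w(s,r)=\sum_{j=s-r+1}^sc_j(s)$.

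(ii) By Lemma A.1(i) and (A.1), both sides equal $\mathbb E[b_K(r+j)Y(r)]$. ∎

**Proof of Theorem 3.1**

(i) Since $L\le k$, Lemma A.1(ii) gives $\mathbb E[H_j^2]\le Cm^j$. Hence, each term included in (3.1) is unbiased for the corresponding term in Proposition 3.1(i), and has variance at most $C\|c_j\|^2m^j/n$. Each omitted term is at most $2\|c_j\|$ in absolute value. There are $k$ terms in total, so the upper bound follows.

For the lower bound, fix $j$ with $c_j\ne0$. For each $r$, the map from $(u(a,r))_{a=r}^k$ to $(\psi(r,s))_{s=r}^k$ in (A.2) is triangular with diagonal entries $p^s$. We can therefore choose $u$ so that

$$
\psi(r,r+j)=\epsilon\,c_j(r+j)/\|c_j\|,\qquad\psi(r,s)=0\quad\text{for } s\ne r+j. \tag{A.4}
$$

The condition $|u(a,r)|\le\nu_a$ holds for some $\epsilon>0$ depending only on $p$ and $\nu$. By Proposition 3.1(i) and (A.2), under $P_t$,

$$
\theta_w=t\sum_{h=1}^k\sum_{s=h}^kc_h(s)\{\psi(s,s)-\psi(s-h,s)\}=-t\epsilon\|c_j\|.
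$$

Only $r\le k-j$ contributes to $I$. For these $r$, we have $\binom{m-r}{j}\ge(m/k^2)^j$. Thus, Lemma A.2(i) gives $I\le Cm^{-j}$, and Lemma A.2(ii) with $\eta=1/2$ gives

$$
\mathcal R_{n,m}(w)\ge C^{-1}\|c_j\|^2\min\{1,m^j/n\}.
$$

Averaging over $j$ proves the lower bound.

(ii) It suffices to show that the information in the family (A.4) remains $O(m^{-j})$. Since $P_t$ is exchangeable in the peers, we may fix the label of the first peer. If this peer is a treated friend, $A_1$ is already known.

Otherwise, split the first sum in (A.3) according to whether $1\in\mathcal L$. The terms with $1\in\mathcal L$ contribute $(L/M)(1+\zeta_1)\ell'_{L-1}$, where a prime refers to the other $M-1$ peers. Correspondingly, write $W_r=W_r^0+W_r^1$ and $X_r=X_r^0+X_r^1$. The density on $\{A_1=h\}$ is then $W_r^h+tyX_r^h$, with $|X_r^h|\le W_r^h$.

Let $\mu_r:=\binom{r+j}{j}(q/p)^j\psi(r,r+j)$, which is bounded. Using $L\binom{L-1}{s}=(s+1)\binom L{s+1}$, (A.1), (A.4), and $Z_j=Z_j'+\zeta_1Z'_{j-1}$, we obtain for $r\le k-j$

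$$
X_r^1=\mu_r\binom Mj^{-1}(1+\zeta_1)Z'_{j-1},\qquad X_r^0=\mu_r\binom Mj^{-1}(Z'_j-Z'_{j-1}).
$$

Both vanish for larger $r$. Keeping only the degrees $r+1$ and $r$, respectively, gives

$$
W_r^1\ge\nu_{r+1}b_{r+1}(r)(1+\zeta_1)/M,\qquad W_r^0\ge\nu_rp^r.
$$

Therefore,

$$
\sum_{h=0}^1\mathbb E^*\left[\frac{(X_r^h)^2}{W_r^h}\right]\le C\binom Mj^{-2}\left\{M\binom{M-1}{j-1}+\binom Mj\right\}=C(j+1)\binom Mj^{-1}.
$$

This is $O(m^{-j})$, and the proof of Lemma A.2(ii) applies as before. ∎

**Proof of Corollary 3.1 and derivation of Table 3.1**

If $c_j=0$ for all $j\ge2$, then $\theta_w=\sum_sc_1(s)\Pr(R=s)\lambda(s)$. If $c_j\ne0$ for some $j\ge2$, then all complier effects vanish in the family (A.4), while $\theta_w$ does not. In that case, $\theta_w$ is not a linear combination of them. The corollary now follows from Theorem 3.1.

The first, second, and fourth rows of the table are already in the form of Proposition 3.1(i). For the third and fifth rows, respectively,

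$$
\tilde w(k,r)=\binom ka\frac{(-q)^{k-a}}{p^k\nu_a}\ne0,\qquad\tilde w(k,1)=-\frac{(-q)^k}{qp^k(1-\nu_0)}\ne0. \qquad ∎
$$

**Proof of Theorem 3.2**

Eventually $m^d\le n$, so that $\hat\theta_w$ is unbiased. By Lemma A.1(ii),

$$
\mathbb E[c_d(R+d)^2H_d^2]=(1+o(1))\binom md(p/q)^dv.
$$

All other terms in the summand of (3.1) have second moments of order at most $m^{d-1}$. The upper bound follows from $|Y|\le1$ and Minkowski's inequality.

For the lower bound, choose $u$ so that $\psi(r,s)=0$ for $s\ne r+d$ and

$$
\psi(r,r+d)=\epsilon\,c_d(r+d)\Pr(R=r)\binom{r+d}{d}^{-2},
$$

where $\epsilon>0$ is small and does not depend on $m$. Then, $\theta_w=-t\epsilon v$ under $P_t$, and each $X_r$ is a multiple of $Z_d$ with a coefficient of order at most $m^{-d}$.

A term in the expansion of $Z_d^4$ has a nonzero mean only if each of its indices occurs at least twice. Hence, $\mathbb E^*[Z_d^4]=O(m^{2d})$ and $\mathbb E^*[X_r^4]=O(m^{-2d})$. By Lemma A.2(i), $W_r$ is bounded away from zero and $\mathbb E^*[(W_r-\Pr(R=r))^2]=O(1/m)$. The Cauchy–Schwarz inequality now gives

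$$
I=\sum_r\frac{\mathbb E^*[X_r^2]}{\Pr(R=r)}+O(m^{-d-1/2})=(1+o(1))\frac{\epsilon^2v}{\binom md(p/q)^d}.
$$

In particular, $nI\to\infty$. Applying Lemma A.2(ii) and then letting $\eta\to0$ completes the proof. ∎

### A.4 Proof of the result in Section 4

In this subsection, constants depend only on $p$. Let $\delta_j:=\sqrt{j^3/m}$. We also use the Blaschke factor $B(z):=(z-q)/(1-qz)$, which has modulus one on the unit circle.

For $a\ge1$, put $f_a(r):=b_{a-1}(r-1)$. Pascal's rule reads $b_a(r)=pf_a(r)+qf_a(r+1)$. Hence, $f_a(r)-f_a(r+1)=\{f_a(r)-b_a(r)\}/q$, and summation by parts gives

$$
q\beta^{bf}=\mathbb E\left[\sum_{r=1}^Kf_K(r)Y(r)\right]-\mathbb E[Y]. \tag{A.5}
$$

**Lemma A.3.** There is a constant $C_0\ge1$ such that, for $N\ge1$ and $N+8\le m/C_0$, in every population satisfying Assumptions 2.2 and 4.1,

$$
\mathbb E[(\hat\beta_N-\beta^{bf})^2]\le C_0\,q^{2N}\left\{\frac1N+\frac{n_{N+8}}{n}e^{C_0\delta_{N+8}}\right\}.
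$$

**Proof.** *Bias.* Write $\Phi(x)=\sum_j\phi_jx^j$. By Pascal's rule and the definition of $\gamma_j$,

$$
\sum_j\gamma_jb_a(r+j)=f_a(r)-\varepsilon_a(r),\qquad\varepsilon_a(r):=\sum_j\phi_jf_a(r+j).
$$

By Proposition 3.1(ii) and (A.5), the absolute bias is at most $q^{-1}\sup_{a\ge1}\sum_{r\ge1}|\varepsilon_a(r)|$.

Let $z=e^{\mathrm i\omega}$ and $x=p/(z-q)$. For $a,r\ge1$, the residue of $z^{a-1}(z-q)^{-r}$ at $q$ is $\binom{a-1}{r-1}q^{a-r}$. Thus,

$$
f_a(r)=\frac1{2\pi p}\int_{-\pi}^\pi z^ax^r\,d\omega.
$$

Direct substitution shows that

$$
q^2-q(1+q)x=-\frac q{B(z)},\qquad\Psi(x)=\frac{q^2(1-z^2)}{(z-q)^2}.
$$

Writing $B(e^{\mathrm i\omega})=e^{\mathrm i\varphi(\omega)}$ and $G_r(\omega):=x^r\Psi(x)^4$, we obtain

$$
\varepsilon_a(r)=\frac{(-q)^N}{2\pi p}\int_{-\pi}^\pi e^{\mathrm i\{a\omega-N\varphi(\omega)\}}G_r(\omega)\,d\omega. \tag{A.6}
$$

We have $\varphi'=(1-q^2)/|z-q|^2$, so that

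$$
|\varphi''|=\frac{2q(1-q^2)|\sin\omega|}{|z-q|^4}\ge\frac{|\sin\omega|}C.
$$

The factor $1-z^2$ suppresses the two points at which $\varphi''$ vanishes. This is the device of Szehr and Zarouf (2017). We take its fourth power to obtain a bound that is summable in $r$.

Van der Corput's lemma (Stein, 1993, Chapter VIII, Proposition 2) states that $|\int e^{\mathrm ig}|\le8\mu^{-1/2}$ over any interval on which a smooth real function $g$ satisfies $|g''|\ge\mu$. Hence, for $0<\omega<\pi$,

$$
V(\omega):=\int_{\pi/2}^\omega e^{\mathrm i\{a\xi-N\varphi(\xi)\}}d\xi\quad\text{satisfies}\quad|V(\omega)|\le C(N\sin\omega)^{-1/2},
$$

uniformly in $a$. Next, $|x|^2=p^2/\{p^2+4q\sin^2(\omega/2)\}$, so that $|x|\le e^{-\omega^2/C}$ on $[0,\pi]$. Also, $|dx/d\omega|\le|x|/p$ and $|\Psi(x)|\le C\sin\omega$. It follows that

$$
|G_r'(\omega)|\le Ce^{-r\omega^2/C}(r\sin^4\omega+\sin^3\omega).
$$

Since $V$ is bounded and $G_r(0)=G_r(\pi)=0$, integration by parts bounds the integral in (A.6) over $[0,\pi]$ by

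$$
\int_0^\pi|V||G_r'|\,d\omega\le\frac C{\sqrt N}\int_0^\infty e^{-r\omega^2/C}(r\omega^{7/2}+\omega^{5/2})\,d\omega\le\frac{C}{\sqrt N}\,r^{-5/4}.
$$

The integral over $[-\pi,0]$ is the complex conjugate of that over $[0,\pi]$. Summing over $r$, the absolute bias is at most $Cq^N/\sqrt N$.

*Variance.* Put $J:=N+8$, $\sigma_j^2:=\binom mj(p/q)^j$, and $\rho:=\{pm/(2qJ)\}^{1/2}$. If $C_0$ is large, then $J\le pm/16$ and $\rho\ge\max\{1,2p/q\}$. For $1\le j\le J$, we have $\sigma_j/\sigma_{j-1}\ge\rho$. Thus, $\sigma_j\le\sigma_J\rho^{j-J}$.

Polynomial division gives $\gamma_j=-q^{-1}\sum_{s>j}\phi_s(-p/q)^{s-1-j}$. Therefore,

$$
\sum_j|\gamma_j|\rho^j\le\frac2q\sum_s|\phi_s|\rho^s\le C\rho^8\{q^2+q(1+q)\rho\}^N\le C\rho^J\{q(1+q)\}^Ne^{N/\rho}.
$$

By Minkowski's inequality and Lemma A.1(iii),

$$
\mathbb E\left[\Big(\sum_j\gamma_jH_j\Big)^2\right]\le C\sigma_J^2\{q(1+q)\}^{2N}e^{2N/\rho}\le Cq^{2N}n_Je^{C\delta_J},
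$$

where we used $\sigma_J^2(1+q)^{2J}=n_J$. The term $-1$ in (4.1) is absorbed in this bound, because $q^{2N}n_J\ge(q^2\kappa m/J)^J\ge1$ for large $C_0$. Since $|Y|\le1$, the lemma follows. ∎

**Lemma A.4.** There is a constant $C_0\ge1$ such that, for $3\le N\le m/C_0$,

$$
\mathcal R^{bf}_{n,m}\ge\frac{q^{2N}}{C_0N}\left\{1+\frac{nm}{n_N}e^{C_0\delta_N}\right\}^{-1}.
$$

The bound holds over a family of populations with one network distribution, degrees at most $C_0N$, and zero complier effects.

**Proof.** Fix an integer $h\ge1$ with $(1+q)q^{h/2}\le1-\sqrt q$. Put $k:=(h+1)N$, so that $k\le m/2$ if $C_0$ is large. Define

$$
U(z):=\sum_{l=0}^{hN}\binom{N+l-1}{l}q^lz^l,\qquad F(z):=(z-q)^NU(z)=\sum_{a=0}^kF_az^a.
$$

The polynomial $U$ is a truncation of $(1-qz)^{-N}$. On the unit circle,

$$
|F-B^N|\le(1+q)^N\sum_{l>hN}\binom{N+l-1}{l}q^l\le\frac{(1+q)^Nq^{hN/2}}{(1-\sqrt q)^N}\le1.
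$$

Thus, $|F|\le2$ there. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{a=1}^k|F_a|\le2\sqrt k$.

We apply Lemma A.2 with $u(a,1):=F_a/(4\sqrt k)$ for $1\le a\le k$, and $u(a,r):=0$ otherwise. Set $\nu_a:=|u(a,1)|$ for $2\le a\le k$, and place the remaining mass on $a=1$. Then, $\nu_1\ge1/2+|u(1,1)|$, so that the family is well defined and satisfies Assumption 4.1.

Let $g_s:=F^{(s)}(q)/s!$. For $s\ge1$, we have $\psi(1,s)=p^sg_s/(4\sqrt k)$, which vanishes for $s<N$. In particular, $\psi(1,1)=\psi(1,2)=0$. By (A.2), $\mathbb E_t[Y]$ and all complier effects are therefore zero. By (A.5), $\beta^{bf}=t\dot\theta$, where

$$
|\dot\theta|=\frac1q\left|\sum_{a\ge1}u(a,1)q^{a-1}\right|=\frac{|F(q)-F(0)|}{4q^2\sqrt k}=\frac{q^{N-2}}{4\sqrt k}.
$$

It remains to bound $I$. Lemma A.2(i), together with $\binom{m-1}{s-1}=(s/m)\binom ms$ and $s\le k$, gives

$$
I\le\frac2p\sum_{s=N}^k\frac{s^2(q/p)^{s-1}\psi(1,s)^2}{\binom{m-1}{s-1}}\le\frac m{8q}\sum_{s=N}^k\frac{(pq)^sg_s^2}{\binom ms}.
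$$

All coefficients of $(1-qz)^{-N}$ are nonnegative. Hence, for $N+l\le k$,

$$
0\le g_{N+l}=\frac{U^{(l)}(q)}{l!}\le\binom{N+l-1}{l}\frac{q^l}{(1-q^2)^{N+l}}\le\frac{(kq)^l}{l!\,(1-q^2)^{N+l}}.
$$

Moreover, $\binom m{N+l}\ge\binom mN\{m/(2k)\}^l$ and $pq/(1-q^2)^2=1/\kappa$. Therefore,

$$
I\le\frac m{8q\,n_N}\sum_{l\ge0}\frac1{(l!)^2}\left(\frac{2q^2k^3}{\kappa m}\right)^l\le\frac{m}{8q\,n_N}e^{C\delta_N},
$$

where we used $\sum_ly^l/(l!)^2\le e^{2\sqrt y}$. Lemma A.2(ii) with $\eta=1/2$ completes the proof. ∎

**Proof of Theorem 4.1**

For $1\le j\le\min\{1,\kappa/e\}m$, we have $n_j\ge(\kappa m/j)^j\ge e^j$. Taking $j=1+\lfloor\log n\rfloor$ shows that $d$ is well defined and $d\le1+\log n$. Consequently, by enlarging the constant in the theorem, we may assume that $m$ and $m/d$ exceed any given constant depending on $p$.

Let $C_0$ be valid in both Lemmas A.3 and A.4, and put

$$
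s:=\lceil(3C_0+1)(1+\delta)\rceil+3,\qquad C_1:=3C_0+5.
$$

Since $\delta=d\sqrt{d/m}$, we may assume that $s\le d/2+C_1$. Then, $d+s\le\max\{2d,4C_1\}$. Hence, we may also assume that $d+s\le m/C_0$, that $\delta_{d+s}\le3\delta+1$, and that

$$
\frac{n_{j+1}}{n_j}=\frac{\kappa(m-j)}{j+1}\ge\sqrt{m/d}\ge e\qquad\text{for }0\le j<d+s.
$$

Noting that $(m/d)^{3/2}=m/\delta$, we obtain for $0\le j\le d$

$$
\frac{n_{j+s}}{n_j}\ge\frac m\delta\,e^{s-3}\ge m\,e^{3C_0(1+\delta)}\ge m\,e^{C_0\delta_{d+s}}. \tag{A.7}
$$

For the lower bound, take $N=d+s$ in Lemma A.4. Since $n\le n_d$, (A.7) gives

$$
\mathcal R^{bf}_{n,m}\ge\frac{q^{2(d+s)}}{2C_0(d+s)}.
$$

This is the stated bound, because $s\le C(1+\delta)$ and $d+s\le4C_1d$. The claims about the family of populations also follow from Lemma A.4.

For the upper bound, first suppose that $d\ge4(C_1+9)$. Take $N=d-s-9\ge d/4$ in Lemma A.3. By (A.7), $n>n_{d-1}\ge n_{N+8}\,m\,e^{C_0\delta_{N+8}}$. Thus,

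$$
\mathcal R^{bf}_{n,m}\le C_0\,q^{2N}\left(\frac1N+\frac1m\right)\le\frac{8C_0\,q^{2(d-s-9)}}{d},
$$

as required. If $d<4(C_1+9)$, then $q^{2d}/d$ is bounded away from zero, and the zero estimator has risk at most $4$. ∎
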